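\documentclass[draft,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Huffman Codes with Prescribed Lengths in $o(n^2)$ Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider optimal binary prefix codes for $n$ source words when some of the code-word lengths are prescribed. Lotker and Vit\'anyi solved this problem in $O(n^3)$ steps, and the package-merge method yields $O(n^2)$. We compute optimal lengths deterministically in $O(n^2/\log n)$ steps, and also in $O(nr\log(2+n/r)+n\log^2 n)$ steps, where $r$ is the number of runs in the binary expansion of the Kraft sum of the prescribed lengths. Since $r$ is at most twice the number of prescribed lengths, the second bound is near-linear for polylogarithmically many restrictions. Additions, subtractions and comparisons of reals count as single steps. We also show that the polynomial factors $n^2$ and $nr$ are optimal, provided that Orthogonal Vectors has no truly subquadratic algorithm in the same model. This assumption is formally stronger than the usual one for the word RAM.
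\end{abstract}

\section{Introduction}

A source has $n$ words with positive weights $p_1,\ldots,p_n$. The weights may be probabilities, but they need not sum to 1. A binary prefix code with code-word lengths $l_1,\ldots,l_n$ exists if and only if $\sum_i 2^{-l_i}\le 1$ \cite{Kr49}, and its {\em cost} is $\sum_i p_il_i$. Huffman's algorithm \cite{Hu52} minimizes the cost, in linear time if the weights are sorted \cite{vL76}.

Lotker and Vit\'anyi \cite{LV06} introduced {\em equality restrictions}: the length $l_i$ is part of the input for every $i$ in a set $L$, and only the other $M=n-|L|$ lengths may be chosen. Their main theorem is that an optimal code can be found in $O(n^3)$ steps. The restrictions affect the unrestricted words only through
\[
R=\sum_{i\in L}2^{-l_i}.
\]
Namely, the Kraft sum of the unrestricted words must not exceed the {\em budget} $Q=1-R$. We assume $M\ge1$ and $0<R<1$, since every other instance is infeasible, leaves nothing to choose, or is Huffman's problem. Write $R=0.\beta$ in binary, where the string $\beta$ ends in 1, and let $r$ be the number of {\em runs} (maximal blocks of equal bits) of $\beta$. There are at most $|L|$ ones in $\beta$, so $r\le 2|L|$.

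We give two deterministic algorithms, which take
\[
O(n^2/\log n)\qquad\text{and}\qquad O\bigl(nr\log(2+n/r)+n\log^2n\bigr)
\]
steps (Theorem~\ref{thm.upper}). For instance, $O(\log n)$ prescribed lengths can be accommodated in $O(n\log^2 n)$ steps. Both algorithms rest on one fact. After a linear-time computation on the sorted weights, at most two choices remain at each level of the code tree, whatever the restrictions on the deeper levels are. Which of the two is better depends monotonically on those restrictions.

We then reduce the Orthogonal Vectors problem to coding under equality restrictions (Theorem~\ref{thm.lower}). Unless that problem has a truly subquadratic algorithm in our model of computation, $O(n^{2-\epsilon})$ steps do not suffice in general, and $O(n^{1+\gamma-\epsilon})$ steps do not suffice for $r\le n^\gamma$, where $0<\epsilon<\gamma\le1$.

The model is a random access machine with $O(\log n)$-bit words and with real registers. A {\em step} is a word operation, or an addition, subtraction or comparison of reals. The real constant 1 is available. Each prescribed length fits in a word, and the output is the list of code-word lengths. The weights in our reduction are integers with up to $O(n\log n)$ bits. For this reason the lower bound needs the Orthogonal Vectors hypothesis for this machine, and not only for the word RAM. It says nothing about weights that fit in a word.

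{\bf Related Work:}
Larmore and Hirschberg \cite{LH90} treat length-limited coding as a problem of collecting coins, one for each word and level, which they solve by package-merge. We use their formulation. Since $O(n)$ levels suffice here, a routine application of package-merge handles equality restrictions in $O(n^2)$ steps. We regard this, rather than $O(n^3)$, as the bound to beat. That application can take quadratic time even when $|L|=1$.

For a common upper bound on all lengths there is a level-by-level dynamic program with the Monge property \cite{LP95,GZ08}. It was accelerated by Schieber \cite{Sc98}, and recently to $O(n\log n)$ by Chi and Lian \cite{CL26}. These accelerations use the fact that all levels have the same transition matrix. Under equality restrictions the matrix of a level depends on the corresponding bit of $\beta$. Other restrictions common to all words are studied in \cite{Ba06,Ba08,GXY08}.

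Closest in technique is the work of Seddighin and Seddighin \cite{SS26} on dynamic Huffman coding. They describe optimal coin costs piecewise by shifted copies of a precomputed function, locate the pieces by binary search, and use Monge matrices. Their preprocessing bound for arbitrary coin totals is at least the number of words times the number of levels. Cutting a string into short phrases is the Four Russians idea \cite{ADKF70}, which was combined with matrix searching for sequence alignment in \cite{CLZ03}. For the Orthogonal Vectors hypothesis see \cite{Wi05,Br21}, and for fine-grained hypotheses on machines with real registers see \cite{CVX22}.

\section{Minimal Cost under Equality Restrictions}

Let $w_1\le\cdots\le w_M$ be the weights of the unrestricted words, and put $S(y)=w_1+\cdots+w_y$ for $0\le y\le M$. Call lengths $\lambda_1,\ldots,\lambda_M$ {\em feasible} if $\sum_i2^{-\lambda_i}\le Q$. Logarithms are binary. We first dispose of very long prescribed lengths.

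\begin{lemma}\label{lem.short}
In $O(n\log n)$ steps we can replace $\beta$ by an explicit string of length at most $n$ that ends in 1 and has at most $r$ runs, without changing the set of feasible lengths.
\end{lemma}
\begin{proof}
Find the positions of the ones of $\beta$ by repeatedly replacing two equal lengths $l$ by one length $l-1$, using a heap. If $\beta$ has at most $n$ bits we are done. Otherwise it has more than $M$ zeros, and the $M$th is at a position $\ell\le M+|L|=n$. Let $\beta'$ consist of the first $\ell-1$ bits of $\beta$ followed by 1. It is a subsequence of $\beta$, so it has at most $r$ runs.

The expansion of $Q$ arises from $\beta$ by complementing every bit but the last. Hence $Q'=1-0.\beta'$ is $Q$ truncated after its $M$th one. Every number in $(Q',Q]$ has more than $M$ ones, whereas a sum of $M$ powers of two has at most $M$. So the budgets $Q$ and $Q'$ admit the same lengths.
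\end{proof}

In this section and the next, $\beta$ is the string given by Lemma~\ref{lem.short}, and $\ell\le n$ is its length. For real $x$ define
\begin{equation}\label{eq.F}
F(x)=\min\Bigl\{\sum_{h\ge1}S(y_h):\ \sum_{h\ge1}y_h2^{-h}\ge x\Bigr\},
\end{equation}
where $y_h\in\{0,\ldots,M\}$ and only finitely many $y_h$ are nonzero. Then $F(x)=0$ for $x\le0$, and $F(x)=\infty$ exactly when $x\ge M$. Sorting a sequence into nonincreasing order preserves its cost and does not decrease $\sum_h y_h2^{-h}$. Only finitely many sorted sequences have cost below a given bound, so the minimum is attained for $x<M$. Separating the term $y_1$ gives
\begin{equation}\label{eq.rec}
F(x)=\min_{0\le y\le M}\{S(y)+F(2x-y)\}.
\end{equation}

\begin{lemma}\label{lem.coins}
The minimal cost of the unrestricted words is $F(M-1+0.\beta)$. If $(y_h)$ attains this value in \eqref{eq.F}, then the lengths $\lambda_i=|\{h:y_h\ge i\}|$ are optimal.
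\end{lemma}
\begin{proof}
Given lengths $\lambda_i$, let $y_h=|\{i:\lambda_i\ge h\}|$. Then
\[
\sum_hy_h2^{-h}=M-\sum_i2^{-\lambda_i},\qquad \sum_hS(y_h)\le\sum_iw_i\lambda_i .
\]
So the lengths are feasible exactly when $\sum_h y_h2^{-h}\ge M-1+0.\beta$, and feasible lengths cost at least $F(M-1+0.\beta)$. Conversely, sort an optimal sequence. This does not change the $\lambda_i$ in the statement. Now $\{i:\lambda_i\ge h\}=\{1,\ldots,y_h\}$, so both relations hold with equality.
\end{proof}

\begin{example}
The instance in \cite{LV06} has weights $(0.4,0.2,0.2,0.1,0.1)$, with length 2 prescribed for the three middle words. Here $\beta=11$, $M=2$ and $(w_1,w_2)=(0.1,0.4)$. The sequence $(2,2,2,0,\ldots)$ attains $F(7/4)=1.5$. Both unrestricted words get length 3, and the total cost is $2.5$.
\end{example}

The function $F$ is not convex, but its unit differences are monotone on the whole real line. Put $\Delta(x)=F(x)-F(x-1)$ for $x<M$, and $\Delta(x)=\infty$ for $x\ge M$.

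\begin{lemma}\label{lem.mono}
The function $\Delta$ is nondecreasing.
\end{lemma}
\begin{proof}
It suffices to show that $f=F$ satisfies
\begin{equation}\label{eq.exch}
f(x+1)+f(x')\le f(x)+f(x'+1)\qquad\text{for all real }x\le x'.
\end{equation}
Define $F_t$ like $F$, with $y_h=0$ for $h>t$. At each point $F_t=F$ for large $t$, so we prove \eqref{eq.exch} for $F_t$ by induction. We may always assume that the right side is finite. For $t=0$ this means $x'+1\le0$, and all four terms vanish.

Suppose that $F_t$ satisfies \eqref{eq.exch}, and let $H(z)=\min_y\{S(y)+F_t(z-y)\}$. Take $z\le z'$, and let $y$ and $y'$ attain $H(z)$ and $H(z'+1)$. If $y<y'$, bound $H(z+1)$ using $y+1$, and $H(z')$ using $y'-1$. The two $F_t$ terms stay the same, and the sum of the $S$ terms changes by $w_{y+1}-w_{y'}\le0$. If $y\ge y'$, bound $H(z+1)$ using $y$, and $H(z')$ using $y'$, and apply \eqref{eq.exch} for $F_t$ at $z-y\le z'-y'$. Thus $H$ satisfies \eqref{eq.exch}.

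Finally, $F_{t+1}(x)=H(2x)$. Add the inequalities for $H$ at $(2x,2x')$ and at $(2x+1,2x'+1)$. All terms are finite because $H$ is nondecreasing. Cancelling the common terms gives \eqref{eq.exch} for $F_{t+1}$.
\end{proof}

\section{Fast Coding under Equality Restrictions}

\subsection{Two Choices per Level}

For real $0\le z<2M$, let $Y(z)$ be the largest $y\in\{0,\ldots,M\}$ that minimizes $S(y)+F(z-y)$. The minimum is finite, as the choice $y=M$ shows.

\begin{lemma}\label{lem.Y}
If $z\le z'\le z+1$ and $z,z'\in[0,2M)$, then $Y(z)\le Y(z')\le Y(z)+1$. Moreover, $Y(0)=0$, and $Y(z)>z/2$ for $z>0$.
\end{lemma}
\begin{proof}
The choice $y\ge1$ is at least as good as $y-1$ exactly when $w_y\le\Delta(z-y+1)$. By Lemma~\ref{lem.mono}, this holds for an initial segment of the $y$'s. Hence, for $1\le y\le M$,
\[
Y(z)\ge y\iff w_y\le\Delta(z-y+1).
\]
So $Y$ is nondecreasing. If $Y(z')\ge y+1$ with $y\ge1$, then $w_y\le w_{y+1}\le\Delta(z'-y)\le\Delta(z-y+1)$, and thus $Y(z)\ge y$. This proves the first assertion.

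Clearly $Y(0)=0$. For $z>0$, take a sorted optimal sequence for $F(z/2)$. Its first term is a minimizer in \eqref{eq.rec}, and $y_1>\sum_hy_h2^{-h}\ge z/2$.
\end{proof}

The values of $Y$ and $F$ at the integers can now be tabulated in $O(M)$ steps. For $s=1,\ldots,2M-1$, compare those $y\in\{Y(s-1),Y(s-1)+1\}$ that satisfy $s/2<y\le M$. This needs $F$ only at integers below $s/2$. It yields $Y(s)$, and for even $s$ also $F(s/2)$. In effect this is the two-queue form of Huffman's algorithm \cite{vL76}.

Define a directed graph on the {\em states} $-1,0,\ldots,M-1$, with arcs labeled by bits. For a state $j\ge0$ and a bit $b$, let $s=2j+b$. For each
\[
y\in\{Y(s),Y(s)+1\}\quad\text{with}\quad j<y\le M
\]
there is an arc from $j$ to $s-y$ with label $b$ and cost $S(y)$. Since $Y(s)\le s$, we have $s-y\ge-1$. The arc leads to a smaller state unless $b=1$ and $y=j+1$, in which case it is a {\em loop}. State $-1$ has a loop with $y=0$ and cost 0 for each label.

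For a binary string $v$ put $G_j(v)=F(j+0.v)$. Then $G_{-1}(v)=0$, and $G_j(v)=F(j)$ if $v$ is empty. The minimal cost is $G_{M-1}(\beta)$.

\begin{lemma}\label{lem.graph}
For every state $j$ and every nonempty suffix $bv$ of $\beta$,
\begin{equation}\label{eq.G}
G_j(bv)=\min\{c+G_e(v):\ \text{an arc with label $b$ and cost $c$ leads from $j$ to $e$}\}.
\end{equation}
For $j\ge0$, the value $y=Y(2j+b+0.v)$ gives an arc that attains the minimum.
\end{lemma}
\begin{proof}
The case $j=-1$ is clear. Let $j\ge0$, $s=2j+b$ and $z=s+0.v=2(j+0.bv)$. Since $\beta$ ends in 1, we have $z>0$. Every term in \eqref{eq.G} is a term in \eqref{eq.rec} for $x=z/2$. By Lemma~\ref{lem.Y}, the minimizer $Y(z)$ lies in $\{Y(s),Y(s)+1\}$ and exceeds $z/2\ge j$.
\end{proof}

We call this arc the {\em preferred} arc of $j$ at $bv$. If $j$ has two arcs with label $b$, then the one with the smaller $y$ is preferred exactly when its term in \eqref{eq.G} is strictly smaller.

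Our two algorithms share their first and last stages. The {\em preparation} sorts the weights, applies Lemma~\ref{lem.short}, and builds the graph. It also ranks the suffixes $v$ of $\beta$ by their values $0.v$. Since $\beta$ ends in 1, this is the lexicographic order, which can be computed in $O(\ell\log 2\ell)$ steps \cite{MM93}. The preparation therefore takes $O(n\log n)$ steps.

The {\em completion} receives a path from $M-1$ with label $\beta$ whose arcs attain the minima in \eqref{eq.G}. The arcs supply $y_1,\ldots,y_\ell$. Let $j$ be the last state. While $j>0$, append $Y(2j)$ to the sequence and replace $j$ by $2j-Y(2j)<j$. The resulting sequence is optimal and has at most $\ell+M$ terms. The lengths in Lemma~\ref{lem.coins} are obtained from it by counting, in $O(n)$ steps.

It remains to find the path. Evaluating \eqref{eq.G} for all states and suffixes takes $O(M\ell)$ steps. We give two ways to avoid this.

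\subsection{Subquadratic Solution}

A matrix $A$ is {\em Monge} if $A[i,k]+A[i',k']\le A[i,k']+A[i',k]$ whenever $i<i'$ and $k<k'$. Given constant-time access to its entries, the SMAWK algorithm \cite{SMAWK} finds all row minima in time linear in the number of rows plus the number of columns.

Let $t=\lceil\frac14\log 2\ell\rceil$ and $q=\lceil\ell/t\rceil$. Cut $\beta$ into {\em phrases} of length at most $t$, as $\beta=u_qu_{q-1}\cdots u_1$. Put $v_i=u_i\cdots u_1$, with $v_0$ empty. There are fewer than $2^{t+1}$ different phrases. For a path $P$, let $c(P)$ be its cost and $e(P)$ its last state. Iterating \eqref{eq.G} gives
\begin{equation}\label{eq.phrase}
G_j(v_i)=\min_P\{c(P)+G_{e(P)}(v_{i-1})\},
\end{equation}
where $P$ ranges over the at most $2^t$ paths from $j$ with label $u_i$.

\begin{lemma}\label{lem.monge}
Fix a state $j\ge0$ and a phrase $u$. Take a row for each $i$ with $u_i=u$, in order of increasing $0.v_{i-1}$. Take a column for each path $P$ from $j$ with label $u$ and $e(P)<j$, in order of nonincreasing $e(P)$. The matrix with entries $c(P)+G_{e(P)}(v_{i-1})$ is Monge.
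\end{lemma}
\begin{proof}
The costs $c(P)$ cancel in the Monge inequality. What remains says that, for integers $e\ge e'$, the difference $F(e+\theta)-F(e'+\theta)$ is nondecreasing in $\theta\in[0,1)$. This difference is $\sum_{e'<k\le e}\Delta(k+\theta)$, so Lemma~\ref{lem.mono} applies.
\end{proof}

\subsection*{Algorithm A}

\noindent{\bf Step 1:} Run the preparation. Group the indices $i$ by $u_i$, and order each group by $0.v_{i-1}$.

\noindent{\bf Step 2:} For $j=0,\ldots,M-1$, compute $G_j(v_1),\ldots,G_j(v_q)$ as follows.
\begin{itemize}
\item[(a)] For each different phrase $u$, list the paths from $j$ with label $u$ and sort them by last state. Find the row minima of the matrix in Lemma~\ref{lem.monge}, taking $\infty$ if it has no columns.
\item[(b)] For $i=1,\ldots,q$ in this order, compare the minimum of row $i$ with the term in \eqref{eq.phrase} of the path consisting of loops only, if there is such a path. Store the smaller value as $G_j(v_i)$, and store the arc choices of its path in one word.
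\end{itemize}

\noindent{\bf Step 3:} Follow the stored paths from $G_{M-1}(v_q)$, and run the completion.

\subsection{Few Runs}

The second algorithm represents $G_j(v)$ for all suffixes $v$ without writing these values down one by one. For a state $j$ and a run $b^g$ that is followed in $\beta$ by the suffix $v$, the {\em list} of $j$ for this run is
\[
G_j(bv),\ G_j(b^2v),\ \ldots,\ G_j(b^gv).
\]
We shall assemble it from at most two pieces.

We store a list in an AVL tree whose leaves correspond to its entries, and whose nodes record their heights and numbers of leaves. Every pointer, including the one to the root, carries a real offset. An entry is the sum of the offsets on the way to its leaf. We use the standard splitting and concatenation procedures \cite[Section 6.2.3]{Kn98}, creating new nodes instead of altering old ones \cite{DSST89}. Whenever a node is taken apart, the offset of the pointer to it is added to the two outgoing pointers of its copy.

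On lists of length at most $g$ we can thus read an entry, extract a segment, concatenate, or add a constant to all entries, in $O(\log 2g)$ steps and without destroying the operands. We can also create an arithmetic progression of length $g$ and difference $c$ within this bound. Its complete tree of height $i+1$ is a single node with two pointers, of offsets $0$ and $2^ic$, to the tree of height $i$; we then extract a segment.

\begin{lemma}\label{lem.switch}
Let $j\ge0$.
\begin{itemize}
\item[(i)] Along the suffixes of $\beta$ that begin with a given bit, ordered by value, the preferred arc of $j$ changes at most once.
\item[(ii)] Suppose that $j$ has a loop and that $1^hv$ is a suffix, with $h\ge1$. The term of the loop in \eqref{eq.G} for $G_j(1^hv)$ is at most $hS(j+1)+G_j(v)$, with equality if the loop is preferred at $1^hv$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) holds because $Y$ is nondecreasing. The inequality in (ii) follows from $h-1$ applications of \eqref{eq.G}. The value $0.1^{h'}v$ increases with $h'$, and the loop has the least $y$ that an arc from $j$ can have. So if the loop is preferred at $1^hv$, it is preferred at $1^{h'}v$ for all $1\le h'\le h$, and equality holds.
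\end{proof}

A {\em probe} determines the preferred arc of $j$ at a given suffix by comparing the at most two terms in \eqref{eq.G}. The term of an arc to a smaller state is read from the lists of that state, or from the table of $F$. For a loop, write the suffix as $1^hv$, with $v$ empty or beginning with 0, and use $hS(j+1)+G_j(v)$ in place of its term. By Lemma~\ref{lem.switch}(ii), this does not change the outcome. The product takes $O(\log2h)$ additions, so a probe takes $O(\log2\ell)$ steps. A probe at a suffix beginning with 0 uses no list of state $j$. A probe at a suffix beginning with 1 uses lists of state $j$ only for runs of zeros.

\subsection*{Algorithm B}

\noindent{\bf Step 1:} Run the preparation, and create the all-zero lists of state $-1$.

\noindent{\bf Step 2:} For $j=0,\ldots,M-1$, and for $b=0$ and then $b=1$, do the following.
\begin{itemize}
\item[(a)] By binary search with probes, find the rank at which the preferred arc of $j$ changes among the suffixes beginning with $b$.
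\item[(b)] For each run $b^g$, followed by $v$, split $\{1,\ldots,g\}$ into at most two intervals on which the preferred arc at $b^hv$ is constant. As $0.b^hv$ is monotone in $h$, this is a binary search on the stored ranks.
\item[(c)] For each of these runs, form one piece for each interval and concatenate the pieces. If the arc has cost $c$ and leads to $e<j$, the piece has entries $c+G_e(b^{h-1}v)$. To obtain it, prepend $G_e(v)$ to the list of $e$, extract a segment, and add $c$. If the arc is the loop, the piece is the progression $hS(j+1)+G_j(v)$.
\end{itemize}

\noindent{\bf Step 3:} Follow the preferred arcs from $M-1$ along $\beta$, using probes until state $-1$ is reached or $\beta$ ends. Run the completion.

\begin{theorem}\label{thm.upper}
Consider $n$ source words with positive real weights and equality restrictions whose Kraft sum has $r$ runs. The code-word lengths of an optimal prefix code are computed by Algorithm A in $O(n^2/\log n)$ steps, and by Algorithm B in $O(nr\log(2+n/r)+n\log^2n)$ steps.
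\end{theorem}
\begin{proof}
Algorithm A evaluates \eqref{eq.phrase}. Step 2(a) covers the paths that end below $j$, and uses only values of smaller states. The only other possible path consists of loops. Step 2(b) covers it, using the value $G_j(v_{i-1})$ that is already known. For one state and one phrase, listing and sorting the paths takes $O(t2^t)$ steps. The matrices of one state have $q$ rows and $O(4^t)$ columns in total. A state therefore takes $O(q+t4^t)=O(\ell/\log2\ell)$ steps, since $4^t=O(\sqrt\ell)$. The total is $O(n\log n+M\ell/\log2\ell)=O(n^2/\log n)$.

The lists of Algorithm B are correct by Lemmas~\ref{lem.graph} and~\ref{lem.switch}. Runs of zeros are treated before runs of ones, so every list is built before it is read. Let $g_1,\ldots,g_{r'}$ be the run lengths of $\beta$, where $r'\le r$. For one state, Step 2(a) takes $O(\log^22\ell)$ steps. Steps 2(b) and 2(c) take $O(\log2g_i)$ steps for the $i$th run, apart from at most two reads in lists for the following run. By concavity of the logarithm,
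\[
\sum_i\log2g_i\le r'\log(2\ell/r')\le 2r'\log(2+n/r')\le2r\log(2+n/r),
\]
where the last inequality holds because $x\log(2+n/x)$ increases with $x$. Multiplying by $M\le n$, and adding $O(n\log n)$ for Steps 1 and 3, gives the bound.
\end{proof}

The {\em free stubs} of \cite{LV06} correspond to the ones in the binary expansion of $Q$. If there are $m$ of them, then the expansion of $R$ has $m-1$ zeros before its last one, and $r\le2m-1$.

\begin{corollary}
With $k$ prescribed lengths and $m$ free stubs, optimal code-word lengths can be computed in $O(n\min\{k,m\}\log n+n\log^2n)$ steps.
\end{corollary}

\section{Hardness of Equality Restrictions}

In the {\em Orthogonal Vectors} problem we are given two sets of $N$ vectors in $\{0,1\}^d$. The question is whether some $a$ in the first set and some $b$ in the second satisfy $a_jb_j=0$ for all $j$, written $a\perp b$. The associated hypothesis is that no algorithm takes $O(N^{2-\epsilon}\mathrm{poly}(d))$ steps for a constant $\epsilon>0$.

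We encode the first set in the weights of some {\em light} words, and the second set in the budget. Further {\em heavy} words let an optimal code choose how the light words are aligned with the bits of the budget. Light and heavy words are unrestricted.

\subsection{Light Words}

Take $D$ pairs of integers $\alpha_i\le\alpha'_i$ $(0\le i<D)$, all of absolute value at most some integer $\bar\alpha\ge1$. Put $\Lambda=2^{D+5}\bar\alpha$. {\em Class} $i$ consists of two words with weights $2^i\Lambda+\alpha_i$ and $2^i\Lambda+\alpha'_i$. Their {\em short length} is $D+1-i$. One extra word has weight $3\Lambda$ and short length $D$. These $2D+1$ words are the light words. Their short lengths have Kraft sum 1. Let $C^*$ be the cost of the short lengths.

For an integer $0\le x<2^D$, let $C(x)$ be the minimal cost of the light words under the budget $1-2^{-D-2}x$. Put $\phi_i(0)=0$, $\phi_i(1)=\alpha_i$, $\phi_i(2)=\alpha_i+\alpha'_i$, and
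\[
V(x)=\min\Bigl\{\sum_i\phi_i(e_i):\ e_i\in\{0,1,2\},\ \sum_ie_i2^i=x\Bigr\}.
\]

\begin{lemma}\label{lem.light}
$C(x)=C^*+\Lambda x+V(x)$.
\end{lemma}
\begin{proof}
Give the words of class $i$ the base weight $\omega=2^i$, and the extra word the base weight $\omega=3$. Let $B$ be the base cost of the short lengths. Then $B<6\cdot2^D+3D$, so $B+x<9\cdot2^D$.

The function $l\mapsto\omega l+2^{D+2-l}$ has forward difference $\omega-2^{D+1-l}$. For a word of class $i$, its integer minimizers are the short length and the short length plus one. For the extra word, the only minimizer is the short length. Summing over the words shows that all lengths within the budget have base cost at least $B+x$. Equality holds exactly when every length is a minimizer and the budget is used up. Call such lengths {\em tight}. They arise from the short lengths by adding 1 for $e_i$ words of class $i$, where $\sum_ie_i2^i=x$. In particular, tight lengths exist.

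Every true weight lies between $(1-2^{-D-5})\Lambda\omega$ and $(1+2^{-D-5})\Lambda\omega$, and base costs are integers. So tight lengths have true cost at most $(1+2^{-D-5})\Lambda(B+x)$, and all others have true cost at least $(1-2^{-D-5})\Lambda(B+x+1)$. The latter is larger, since $2(B+x)+1<2^{D+5}$. Hence optimal lengths are tight. Their cost is $C^*$ plus the weights of the lengthened words, which gives the formula.
\end{proof}

The value $V(x)$ can be found by a {\em scan} of the bits $x_0,\ldots,x_{D-1}$ of $x$, least significant first. This is package-merge with two coins per level. The scan keeps a number $\pi$, initially $\infty$, and class $i$ acts as follows:
\begin{equation}\label{eq.scan}
\begin{array}{lll}
x_i=0:&\text{charge nothing,}&\text{set }\pi:=\alpha_i+\min\{\alpha'_i,\pi\};\\[2pt]
x_i=1:&\text{charge }\min\{\alpha_i,\pi\},&\text{then set }\pi:=\alpha'_i+\max\{\alpha_i,\pi\}.
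\end{array}
\end{equation}

\begin{lemma}\label{lem.scan}
The total charge of the scan is $V(x)$.
\end{lemma}
\begin{proof}
In any solution, $\sum_{h<i}e_h2^h=(x\bmod2^i)+\kappa_i2^i$ with a carry $\kappa_i\in\{0,1\}$, and $\kappa_i+e_i=x_i+2\kappa_{i+1}$. Let $V_i(\kappa)$ be the least value of $\sum_{h<i}\phi_h(e_h)$ with $\kappa_i=\kappa$. Thus $V_0(0)=0$, $V_0(1)=\infty$ and $V(x)=V_D(0)$. For $x_i=0$,
\[
V_{i+1}(0)=V_i(0),\qquad V_{i+1}(1)=\min\{V_i(0)+\alpha_i+\alpha'_i,\ V_i(1)+\alpha_i\}.
\]
For $x_i=1$,
\[
V_{i+1}(0)=\min\{V_i(0)+\alpha_i,\ V_i(1)\},\qquad V_{i+1}(1)=V_i(1)+\alpha_i+\alpha'_i .
\]
By induction, after $i$ classes the total charge is $V_i(0)$ and $\pi=V_i(1)-V_i(0)$.
\end{proof}

\subsection{Testing Orthogonality}

Let $K=6d+4$. A vector $a$ is encoded by a {\em block} of $K$ consecutive pairs $(\alpha,\alpha')$, and a vector $b$ by a {\em pattern} of $K$ bits. Both run through the coordinates twice. The charge of either pass depends on $a$ in an unwanted way, but these dependencies will cancel. In the order of the scan, the pairs and bits are:
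\begin{enumerate}
\item the pairs $(0,0),(1,1)$, with bits $0,0$;
\item the {\em first pass}: three pairs and three bits for each $j=1,\ldots,d$;
\item the pair $(0,0)$, with bit 0;
\item the {\em second pass}: three pairs and three bits for each $j=1,\ldots,d$;
\item the pair $(3^d,3^d)$, with bit 1.
\end{enumerate}
In both passes the bits for coordinate $j$ are $1-b_j,\ b_j,\ 0$. The pairs for coordinate $j$ are $\delta=3^{j-1}$ times those in the second column of the following table. We can take $\bar\alpha=3^{d+1}$.
\[
\begin{array}{l|l|l|l}
&\text{pairs, divided by }\delta&b_j=0\ (\text{bits }1,0,0)&b_j=1\ (\text{bits }0,1,0)\\ \hline
a_j=0,\text{ either pass}&(0,1),(0,2),(0,4)&\pi+\delta,\ \pi+\delta,\ \pi+\delta&\pi,\ \pi+2\delta,\ \pi+2\delta\\
a_j=1,\text{ first pass}&(0,1),(2,2),(-2,4)&\pi+\delta,\ \pi+3\delta,\ \pi+\delta&\pi,\ 4\delta,\ 2\delta\\
a_j=1,\text{ second pass}&(0,0),(0,1),(1,4)&\pi,\ \pi,\ \pi+\delta&0,\ \delta,\ 2\delta
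\end{array}
\]
The last two columns give the three successive values produced by \eqref{eq.scan} from a starting value $\pi\in[0,\delta]$. Put
\[
f(b)=1+\sum_{j=1}^d(1+b_j)3^{j-1}.
\]

\begin{lemma}\label{lem.block}
Suppose that the scan enters the block of $a$ with $\pi\in[0,\infty]$. If it reads only zeros, it charges nothing. If it reads the pattern of $b$, it charges $f(b)-1$ when $a\perp b$, and $f(b)$ otherwise. In all these cases it leaves the block with $\pi\ge0$.
\end{lemma}
\begin{proof}
On zeros there is no charge. The only pair with a negative entry is $(-2\delta,4\delta)$. It directly follows $(2\delta,2\delta)$, which makes $\pi\ge2\delta$. So $\pi$ stays nonnegative.

Now let the scan read the pattern of $b$. The first pass starts with $\pi=1$. Call $j$ a {\em conflict} if $a_j=b_j=1$. By the table, a coordinate without conflict adds $(1+b_j)\delta$ to $\pi$, and a conflict replaces $\pi$ by $2\delta=(1+b_j)\delta$. The new value lies in $[0,3\delta]$, so the table applies to the next coordinate. The second pass starts with $\pi=0$ and changes $\pi$ by the same rule.

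Within the passes, a class that reads a 1 has $\alpha=0$ and charges nothing, with one exception. At a conflict in the first pass, the pair $(2\delta,2\delta)$ charges the old value of $\pi$.

Let $\pi_1$ and $\pi_2$ be the values at the ends of the two passes. In the first pass, every coordinate raises the sum of $\pi$ and the accumulated charge by $(1+b_j)\delta$. This pass therefore charges $f(b)-\pi_1$. The last pair charges $\min\{3^d,\pi_2\}=\pi_2$ and leaves $\pi=2\cdot3^d$. The total charge is $f(b)-(\pi_1-\pi_2)$. The values of $\pi$ in the two passes differ by 1 until the first conflict, and agree from then on. So $\pi_1-\pi_2$ is 1 if $a\perp b$, and 0 otherwise.
\end{proof}

\subsection{Heavy Words}

\begin{lemma}\label{lem.dominant}
Suppose that there are at least two words, and one of them is heavier than all the others together. Let the budget $q$ satisfy $2^{-h}<q\le2^{-h+1}$, with $h\ge1$. In every optimal solution that word has length $h$ or $h+1$. If $q\ge3\cdot2^{-h-1}$, it has length $h$.
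\end{lemma}
\begin{proof}
A length below $h$ leaves no room for the other words. If the length is at least $h+2$, change it to $h+1$ and add 1 to all other lengths. The cost decreases, and the Kraft sum is at most $2^{-h-1}+q/2<q$. If the length is $h+1$ and $q\ge3\cdot2^{-h-1}$, change it to $h$ and add 1 to all other lengths. Again the cost decreases, and the Kraft sum is at most $2^{-h}+(q-2^{-h-1})/2\le q$.
\end{proof}

Let $X$ and $T$ be positive integers with $2^{T-1}X<2^D$. Let $c_0,\ldots,c_{T-1}$ be nonnegative numbers with $c_0\ge C(X)$, and let $W$ be the total weight of the light words. The $T$ heavy words have weights
\begin{equation}\label{eq.heavy}
u_0=(T+2)W+\max_sc_s,\qquad
u_s=su_{s-1}+\sum_{i<s}u_i+W+c_s-c_{s-1}\quad(0<s<T).
\end{equation}
For $0\le s<T$ define
\[
E_s=\sum_{i>s}(T-i+1)u_i+(T-s)u_s+\sum_{i<s}(T+1+s-i)u_i+(T+1+s)W .
\]

\begin{lemma}\label{lem.select}
Let $\eta=2^{-T-1}(1-2^{-D-2}X)$. Under the budget $Q=\frac12+\eta$, the minimal cost of the heavy and light words together is
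\[
E_0+c_0+\min_{0\le s<T}\{C(2^sX)-c_s\}.
\]
\end{lemma}
\begin{proof}
By induction, $u_s\ge u_0>\max_ic_i$ and $u_s>\sum_{i<s}u_i+W$. In an optimal solution, the words that remain after removing the heaviest ones are coded optimally for the remaining budget. So Lemma~\ref{lem.dominant} applies to $u_{T-1},\ldots,u_0$ in turn.

Suppose that the remaining budget is $2^{-(T-s)}+\eta$ when we reach $u_s$, as it is for $s=T-1$. Then $u_s$ has length $T-s+1$ or $T-s$. In the first case the same situation arises for $s-1$. In the second case the remaining budget is $\eta$, and we say that the solution {\em stops} at $s$.

Consider a solution that stops at $s$. For $0\le i<s$, the budget $2^{-T-1-i}(1-2^{-D-2}2^iX)$ is more than $\frac34\cdot2^{-T-1-i}$. By Lemma~\ref{lem.dominant} it forces the length $T+2+i$ on the next heavy word, which leaves the budget of the same form for $i+1$. So $u_{s-1},\ldots,u_0$ get the lengths $T+2,\ldots,T+1+s$. The light words are left with the budget $2^{-T-1-s}(1-2^{-D-2}2^sX)$, under which their minimal cost is $(T+1+s)W+C(2^sX)$. The total is $E_s+C(2^sX)$, and this cost is achievable for every $s$.

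A solution that never stops gives $u_0$ the length $T+1$. Its heavy words alone cost $E_0+u_0-(T+1)W>E_0+C(X)$, so it is not optimal.

Finally, by \eqref{eq.heavy},
\[
E_s-E_{s-1}=-u_s+su_{s-1}+\sum_{i<s}u_i+W=c_{s-1}-c_s .
\]
Hence $E_s=E_0+c_0-c_s$, and the lemma follows.
\end{proof}

\subsection{Reduction}

\begin{lemma}\label{lem.reduction}
Let $a^0,\ldots,a^{N-1}$ and $b^0,\ldots,b^{N'-1}$ be vectors in $\{0,1\}^d$, with $1\le N'\le N$. Whether $a^k\perp b^i$ for some $k,i$ can be decided by solving one coding instance with $N\le n=O(dN)$ and $r\le KN'+3$, and taking $O(n\log n)$ further steps.
\end{lemma}
\begin{proof}
Let $D=K(N+N')$ and $T=KN$. Define the classes by concatenating the blocks of $a^{k\bmod N}$ for $k=0,\ldots,N+N'-1$. Let the bits of $X$, least significant first, be the patterns of $b^0,\ldots,b^{N'-1}$. Then $1\le X<2^{KN'}$, so $2^{T-1}X<2^D$. For $0\le s<T$ put
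\[
c_s=\begin{cases}C^*+2^s\Lambda X+\sum_if(b^i)&\text{if $K$ divides $s$,}\\ 0&\text{otherwise.}\end{cases}
\]
If $s=K\sigma$, then the scan of $2^sX$ reads the pattern of $b^i$ in block number $i+\sigma$, and reads zeros in all other blocks. By Lemmas~\ref{lem.light}, \ref{lem.scan} and~\ref{lem.block},
\[
C(2^sX)-c_s=-\bigl|\{i:\ a^{(i+\sigma)\bmod N}\perp b^i\}\bigr| .
\]
In particular $c_0\ge C(X)$. For all other $s$ we have $C(2^sX)-c_s>0$. Every pair $(a^k,b^i)$ occurs for some $0\le\sigma<N$. By Lemma~\ref{lem.select}, the minimal cost under the budget $Q$ is less than $E_0+c_0$ exactly when an orthogonal pair exists.

To impose this budget, add a word of weight 1 with prescribed length $h$ for each position $h$ of a one in
\[
R=1-Q=\sum_{h=2}^{T+1}2^{-h}+2^{-T-D-3}X .
\]
This expansion consists of a zero, $T$ ones, a run of zeros, and the bits of $X$. Hence $r\le KN'+3$, and $N\le n\le2D+1+2T+KN'=O(dN)$.

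The powers of 3 and the numbers $2^i\Lambda$ and $f(b^i)$ take $O(n)$ additions in total. So do $\Lambda X$, by Horner's rule, and the numbers $2^s\Lambda X$, by doubling. With running sums, the weights, $C^*$, the $c_s$ and $E_0$ need $O(n)$ further additions, comparisons and multiplications by integers of size $O(n)$. The same holds for the cost of the returned lengths, because optimal lengths are $O(n)$ by the proofs above. Each such multiplication takes $O(\log n)$ additions.
\end{proof}

\begin{theorem}\label{thm.lower}
Let $0<\epsilon<\gamma\le1$ be constants. Suppose that optimal code-word lengths under equality restrictions can be computed in $O(n^{1+\gamma-\epsilon})$ steps for all instances with positive real weights and $r\le n^\gamma$. Then Orthogonal Vectors can be solved in $O(N^{2-\epsilon}\mathrm{poly}(d))$ steps in the same model, that is, with unit-cost addition, subtraction and comparison of reals. In particular, this conclusion follows from a general coding algorithm that takes $O(n^{2-\epsilon})$ steps.
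\end{theorem}
\begin{proof}
Let $N'=\lfloor N^\gamma/(2K)\rfloor$. If $N'=0$, then $N$ is bounded by a polynomial in $d$, and we test all pairs. Otherwise divide the second set into $O(dN^{1-\gamma})$ groups of at most $N'$ vectors. Apply Lemma~\ref{lem.reduction} to the first set and each group. Every resulting instance has $r\le KN'+3\le2KN'\le N^\gamma\le n^\gamma$. Since $\epsilon<\gamma$, each group takes $O((dN)^{1+\gamma-\epsilon})$ steps. The total is $O(d^3N^{2-\epsilon})$. The last assertion is the case $\gamma=1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{SMAWK} A. Aggarwal, M. M. Klawe, S. Moran, P. Shor, and R. Wilber. Geometric applications of a matrix-searching algorithm. {\em Algorithmica}, 2:195--208, 1987.

\bibitem{ADKF70} V. L. Arlazarov, E. A. Dinic, M. A. Kronrod, and I. A. Faradzev. On economical construction of the transitive closure of a directed graph. {\em Soviet Math. Dokl.}, 11:1209--1210, 1970.

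\bibitem{Ba06} M. B. Baer. Twenty (or so) questions: $D$-ary length-bounded prefix coding. arXiv:cs/0602085, 2006.

\bibitem{Ba08} M. B. Baer. Reserved-length prefix coding. arXiv:0801.0102, 2008.

\bibitem{Br21} K. Bringmann. Fine-grained complexity theory: Conditional lower bounds for computational geometry. arXiv:2110.10283, 2021.

\bibitem{CVX22} T. M. Chan, V. Vassilevska Williams, and Y. Xu. Hardness for triangle problems under even more believable hypotheses: Reductions from Real APSP, Real 3SUM, and OV. arXiv:2203.08356, 2022.

\bibitem{CL26} S. Chi and J. Lian. A deterministic $O(n\log n)$ algorithm for fixed-link shortest paths in concave Monge graphs. arXiv:2611.37194, 2026.

\bibitem{CLZ03} M. Crochemore, G. M. Landau, and M. Ziv-Ukelson. A subquadratic sequence alignment algorithm for unrestricted scoring matrices. {\em SIAM J. Comput.}, 32(6):1654--1673, 2003.

\bibitem{DSST89} J. R. Driscoll, N. Sarnak, D. D. Sleator, and R. E. Tarjan. Making data structures persistent. {\em J. Comput. System Sci.}, 38(1):86--124, 1989.

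\bibitem{GXY08} M. Golin, X. Xu, and J. Yu. A generic top-down dynamic-programming approach to prefix-free coding. arXiv:0809.4577, 2008.

\bibitem{GZ08} M. Golin and Y. Zhang. A dynamic programming approach to length-limited Huffman coding. arXiv:0806.4899, 2008.

\bibitem{Hu52} D. A. Huffman. A method for the construction of minimum-redundancy codes. {\em Proc. IRE}, 40(9):1098--1101, 1952.

\bibitem{Kn98} D. E. Knuth. {\em The Art of Computer Programming, Vol. 3: Sorting and Searching}. Addison-Wesley, 2nd edition, 1998.

\bibitem{Kr49} L. G. Kraft. A device for quantizing, grouping, and coding amplitude-modulated pulses. Master's thesis, MIT, 1949.

\bibitem{LH90} L. L. Larmore and D. S. Hirschberg. A fast algorithm for optimal length-limited Huffman codes. {\em J. ACM}, 37(3):464--473, 1990.

\bibitem{LP95} L. L. Larmore and T. M. Przytycka. Constructing Huffman trees in parallel. {\em SIAM J. Comput.}, 24(6):1163--1169, 1995.

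\bibitem{vL76} J. van Leeuwen. On the construction of Huffman trees. In {\em Proc. 3rd ICALP}, pages 382--410, 1976.

\bibitem{LV06} Z. Lotker and P. Vit\'anyi. Tales of Huffman. arXiv:cs/0612133, 2006.

\bibitem{MM93} U. Manber and G. Myers. Suffix arrays: A new method for on-line string searches. {\em SIAM J. Comput.}, 22(5):935--948, 1993.

\bibitem{Sc98} B. Schieber. Computing a minimum weight $k$-link path in graphs with the concave Monge property. {\em J. Algorithms}, 29(2):204--222, 1998.

\bibitem{SS26} M. Seddighin and S. Seddighin. Fully dynamic Huffman coding in truly sublinear time. arXiv:2612.34503, 2026.

\bibitem{Wi05} R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. {\em Theoret. Comput. Sci.}, 348:357--365, 2005.

\end{thebibliography}

\end{document}
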